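# A sharp limit to the sufficiency of the stochastic maximum principle for forward-backward systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the global stochastic maximum principle is sufficient for a forward-backward system with a scalar recursive cost and an uncontrolled, uniformly elliptic diffusion. We give an autonomous one-dimensional example, with rational coefficients and control set $[0,1]$, in which the costs of the extremal controls fill a nontrivial interval on every horizon. The example belongs to a family for which we find the exact criterion: the principle is sufficient if and only if the largest order of a zero of the switching function is at most twice the smallest. For finite action sets and regular coefficients, we prove the sufficiency half in every forward dimension, without convexity.

## 1 Introduction

We consider the controlled forward-backward system

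$$
\begin{cases}
dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t)\,dW_t, & x_0\in\mathbb R^n \text{ given},\\
dy_t=-f(t,x_t,y_t,z_t,u_t)\,dt+z_t\,dW_t, & y_T=\varphi(x_T),
\end{cases}\tag{1}
$$

where $y$ is scalar and $\sigma\sigma^*$ is uniformly positive definite. The cost to be minimized over adapted controls is $J(u)=y_0$. A control is called *extremal* if it minimizes the Hamiltonian along its own trajectory and adjoint processes. Our question is whether every extremal is optimal.

Necessary conditions for such systems are due to Peng [15] for convex control domains and to Hu [10] in general. Bahlali [3] treats them through relaxed controls. His Theorem 12 also states that, for fixed $y_T$, extremals are optimal if the terminal costs and the Hamiltonian are convex in the state. His relaxation does not preserve the value in general when the diffusion is controlled [2], but that difficulty is absent from (1). The usual sufficiency theorems require convexity jointly in the state and the control [17, 11]. Without noise, convexity in the state alone is not enough: for $b=a\in[0,1]$, $f=-ax$ and $\sigma=\varphi=x_0=0$, the control $u=0$ is a non-optimal extremal.

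With nondegenerate noise one may hope to need no convexity at all. For classical costs with a Lipschitz minimizer of the Hamiltonian, this is the effect of the uniqueness theorems of Ma, Protter and Yong [14] and Delarue [5]. For extremal feedback controls, see Haussmann [9] and Domingo-Enrich and Han [6].

In this paper we locate a sharp limit to that hope. Consider

$$
dx_t=u_t\,dt+dW_t,\qquad dy_t=-u_t\big(c(x_t)-z_t\big)dt+z_t\,dW_t,\qquad y_T=0,\qquad u_t\in[0,1].\tag{2}
$$

Suppose that $c$ is regular, bounded, and bounded away from zero at infinity. Suppose also that it has finitely many zeros, whose smallest and largest orders are $\alpha$ and $\beta$. Theorem 11 states that

$$\text{every extremal of (2) is optimal}\iff \beta\le2\alpha .$$

If $\beta>2\alpha$, the costs of the extremals contain an interval, however small $T$ is. This happens for

$$c(x)=\frac{x^3(x-1)}{(1+x^2)^2}.$$

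Sufficiency returns if the triple zero is made double, and also if the simple zero is made double. Making the Hamiltonian convex in the state does not restore it (Remark 12). Theorem 6 proves sufficiency for the general system (1) with finitely many actions, under a quantitative form of $\beta\le2\alpha$. To our knowledge, the example and the threshold are new.

The factor two has the following origin. An error $\delta$ in the adjoint process justifies wrong decisions near a zero of order $\beta$, at a cost $\delta^{1+1/\beta}$. Conversely, an excess cost $\eta$ can be spent as quadratic variation of $y$ near a zero of order $\alpha$. There $z$ justifies wrong decisions, and these create an adjoint error $\delta$ with $\delta^{2+1/\alpha}=\eta^2$. The cycle amplifies small errors exactly when $\beta>2\alpha$.

Several tools are borrowed. Comparison with a solution of a partial differential equation is the method of [14]. Bounds on the measure of the set where a switching function is small are customary in bang-bang control [16]. Running a backward equation forward, with $z$ as a control, appears in [12]. Forcing a martingale to reach a target by a deadline is Dudley's device [7].

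Section 2 formulates the strict and relaxed problems. Section 3 proves the sufficient conditions for relaxed controls. Section 4 constructs the non-optimal extremals of (2) and proves the criterion.

Throughout, $C$ is a positive constant that may change from line to line, and $\mathbb E_t$ is conditional expectation given $\mathcal F_t$.

## 2 Formulation of the problem

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, let $(\mathcal F_t)$ be its augmented filtration, and let $U$ be a compact subset of a Euclidean space.

### 2.1 The strict control problem

A strict control is a progressively measurable process with values in $U$. We make the following assumptions.

**(A1)** $b$ and $f$ are Borel and continuous in the control. The functions $b$, $\varphi$ and $f(\cdot,\cdot,0,0,\cdot)$ are bounded.

**(A2)** $b,f,\varphi$ have first derivatives in $(x,y,z)$ that are bounded and Lipschitz in $(x,y,z)$, uniformly in time and in the control.

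**(A3)** $\sigma$ and all its derivatives are bounded, and $\sigma\sigma^*\ge C^{-1}I$.

### 2.2 The relaxed model

A relaxed control $\mu$ is a progressively measurable process of probability measures on $U$. Its trajectory and its cost $J(\mu)=y_0$ are defined by (1), with $b$ and $f$ integrated against $\mu_t$. As in [3], the Hamiltonian is

$$H=p\cdot b+\operatorname{tr}(P^*\sigma)+kf,$$

and the adjoint equations along the trajectory of $\mu$ are

$$
\begin{cases}
dk_t=H_y\,dt+H_z\,dW_t, & k_0=1,\\
dp_t=-H_x\,dt+P_t\,dW_t, & p_T=k_T\varphi_x(x_T).
\end{cases}
$$

The process $k$ is positive, and we put $\pi=p/k$.

**Definition 1.** The control $\mu$ is *extremal* if, $dt\,d\mathbb P$-almost everywhere, $\mu_t$ is carried by the minimizers of

$$a\longmapsto f(t,x_t,y_t,z_t,a)+\pi_t\cdot b(t,x_t,a).$$

This is condition (31) of [3]. Since $\sigma$ is uncontrolled, for strict controls it is also the global condition of [10].

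## 3 Optimality conditions for relaxed controls

In this section $U$ is finite and (A1)–(A3) hold.

### 3.1 Preliminary results

For a function $V(t,x)$, put

$$F^a(t,x)=f(t,x,V,\sigma^*V_x,a)+V_x\cdot b(t,x,a).$$

**Lemma 2.** *The equation*

$$V_t+\tfrac12\operatorname{tr}(\sigma\sigma^*V_{xx})+\min_aF^a=0,\qquad V(T,\cdot)=\varphi,\tag{3}$$

*has a solution such that $V,V_x,V_{xx}$ are bounded, and $V,V_x$ are continuous and belong to $W^{1,2}_{p,\mathrm{loc}}$ for every finite $p$. Every relaxed control satisfies $J(\mu)\ge V(0,x_0)$.*

**Proof.** Let $\mathcal T_{t,s}$ be the transition operators of $dx=\sigma\,dW$. For $i=1,2$, they are bounded on $W^{i,\infty}$, and they map $W^{i-1,\infty}$ to $W^{i,\infty}$ with norm at most $C(s-t)^{-1/2}$. The map $V\mapsto\min_aF^a$ is Lipschitz from $W^{1,\infty}$ to $L^\infty$, and has linear growth from $W^{2,\infty}$ to $W^{1,\infty}$. With the time weight $e^{-K(T-t)}$ and $K$ large, the map

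$$V\longmapsto \mathcal T_{t,T}\varphi+\int_t^T\mathcal T_{t,s}\min_aF^a(s,\cdot)\,ds$$

is therefore a contraction in $L^\infty_tW_x^{1,\infty}$ and preserves a ball of $L^\infty_tW^{2,\infty}_x$.

At its fixed point the source is bounded and Lipschitz in $x$. The interior parabolic $L^p$ estimates, applied to $V$ and to its difference quotients in $x$, give the Sobolev regularity. The formula shows that $V$ is continuous, and then $V_x$ is continuous because $V_{xx}$ is bounded.

By the Itô–Krylov formula [13], $V(t,x_t)$ has martingale integrand $\sigma^*V_x$ and generator

$$\min_aF^a-V_x\cdot b(t,x_t,\mu_t)\le f(t,x_t,V,\sigma^*V_x,\mu_t).$$

The comparison theorem for backward equations gives the last assertion. ∎

Fix a Borel minimizer $a^*(t,x)$ in (3), and write

$$s^a=F^a-F^{a^*}\ge0,\qquad \nabla s^a=F_x^a-F_x^{a^*}.$$

Along a trajectory, put

$$Y_t=y_t-V(t,x_t),\qquad Z_t=z_t-\sigma^*V_x(t,x_t),\qquad \Pi_t=\pi_t-V_x(t,x_t).$$

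**Lemma 3.** *We have $Y_T=0$, $\Pi_T=0$ and, for a square integrable process $L$,*

$$dY_t=-\Big[\int s^a\,\mu_t(da)+O(|Y_t|+|Z_t|)\Big]dt+Z_t\,dW_t,\tag{4}$$

$$d\Pi_t=-\Big[\int \nabla s^a\,\mu_t(da)+O(|Y_t|+|Z_t|+|\Pi_t|+|L_t|)\Big]dt+L_t\,dW_t.\tag{5}$$

*If $\mu$ is extremal, then almost everywhere*

$$\mu_t(\{a\})>0\ \Longrightarrow\ s^a(t,x_t)\le C_0(|Y_t|+|\Pi_t|+|Z_t|).\tag{6}$$

**Proof.** Equation (4) follows from the last computation in Lemma 2. To get (6), compare $a$ with $a^*$ in Definition 1.

Let $\sigma^i$ be the columns of $\sigma$. Itô's formula gives $d\pi=-\Lambda\,dt+\kappa\,dW$, where $\kappa^i=P^i/k-f_{z_i}\pi$ and

$$\Lambda=f_x+f_y\pi+b_x^*\pi+\sum_if_{z_i}\big(\kappa^i+(\sigma^i_x)^*\pi\big)+\sum_i(\sigma_x^i)^*\kappa^i .$$

The gradient of $\min_aF^a$ equals $F_x^{a^*}$ almost everywhere, and $x_t$ has a density. Differentiating (3) therefore gives

$$dV_x(t,x_t)=\Big[V_{xx}b-\sum_i(\sigma^i_x)^*V_{xx}\sigma^i-F_x^{a^*}\Big]dt+V_{xx}\sigma\,dW .$$

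Finally, with the derivatives of $f$ evaluated at $(t,x,V,\sigma^*V_x,a)$,

$$F^a_x=f_x+f_yV_x+b_x^*V_x+\sum_if_{z_i}\big(V_{xx}\sigma^i+(\sigma_x^i)^*V_x\big)+V_{xx}b .$$

Put $L=\kappa-V_{xx}\sigma$ and subtract. Assumption (A2) and the bounds on $V_x,V_{xx}$ give (5). ∎

On an interval $[T_1-\tau,T_1]\subset[0,T]$, define

$$\|g\|_*=\sup_t\Big\|\mathbb E_t\int_t^{T_1}|g_s|\,ds\Big\|_\infty .$$

**Lemma 4.** *The following estimates hold with constants independent of the interval.*

*(i) Let $(X,M)$ be a square integrable solution of $dX=-[g+O(|X|+|M|)]dt+M\,dW$, with $X_{T_1}=0$. Then*

$$\|X\|_\infty+\big\||M|^2\big\|_*^{1/2}\le C\|g\|_* .$$

*(ii) Suppose that $\int_B|g(t,x)|\,dx\le K\rho^{n-1}$ for almost every $t$ and every ball $B$ of radius $\rho\le1$. If $\tau\le1$, then for every control*

$$\|g(\cdot,x_\cdot)\|_*\le CK\sqrt\tau .$$

**Proof.** We have

$$\mathbb E_t\Big(\int_t^{T_1}|g_s|\,ds\Big)^2=2\,\mathbb E_t\int_t^{T_1}|g_s|\;\mathbb E_s\!\int_s^{T_1}|g_r|\,dr\,ds\le2\|g\|_*^2.\tag{7}$$

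The standard a priori estimate [4] bounds $|X_t|^2+\mathbb E_t\int_t^{T_1}|M|^2ds$ by a constant times the left side of (7). This proves (i).

For (ii), remove the drift of $x$ by Girsanov's theorem. Under the new measure, the transition density has a Gaussian upper bound [1]. Covering $\mathbb R^n$ by balls of radius $\sqrt s$ gives $\mathbb E_t|g(t+s,x_{t+s})|\le CKs^{-1/2}$. This proves (ii) under the new measure, and (7) gives the corresponding second moment bound. We return to $\mathbb P$ by the Cauchy–Schwarz inequality, since the Girsanov integrand is bounded. ∎

### 3.2 Sufficient optimality conditions for relaxed controls

The *switching functions* are the differences $F^a-F^{a'}$ with $a\ne a'$.

**Definition 5.** Let $1\le\alpha\le\beta$. A switching function $s$ *vanishes with orders between $\alpha$ and $\beta$* if, for almost every $t$,

$$|s_x|\le C|s|^{1-1/\alpha}\quad\text{for almost every }x,\tag{8}$$

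$$\int_B\big(\lambda^{1-1/\beta}+|s_x|\big)\mathbf 1_{\{|s|\le\lambda\}}\,dx\le C\lambda\rho^{n-1}\tag{9}$$

for all $\lambda>0$ and all balls $B$ of radius $\rho\le1$.

For $\alpha=1$, condition (8) is automatic. For $n=1$, both conditions hold near a zero where $|s_x|\asymp|x-\xi|^{m-1}$ with $\alpha\le m\le\beta$.

**Theorem 6** (Sufficient optimality conditions for relaxed controls). *Assume (A1)–(A3), with $U$ finite. Suppose that all switching functions vanish with orders between $\alpha$ and $\beta$, where $\beta\le2\alpha$. Then every extremal relaxed control is optimal.*

**Proof.** Suppose that $Y_{T_1}=0$ and $\Pi_{T_1}=0$, as is the case for $T_1=T$. On $[T_1-\tau,T_1]$, put

$$S=\|Y\|_\infty+\big\||Z|^2\big\|_*^{1/2},\qquad R=S+\|\Pi\|_\infty .$$

Since $s^a$ and $\nabla s^a$ are bounded, Lemmas 3 and 4(i) give $R\le C$. Assume that $R>0$, and set $\lambda=2C_0R$.

By (6), every action $a\neq a^*$ charged by $\mu_t$ satisfies either $s^a\le\lambda$ or $\lambda<s^a\le2C_0|Z_t|$. Using (8) in the second case, we get

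$$s^a\le\lambda\mathbf 1_{\{s^a\le\lambda\}}+C|Z_t|,\qquad
|\nabla s^a|\le|\nabla s^a|\mathbf 1_{\{s^a\le\lambda\}}+C\lambda^{-1-1/\alpha}|Z_t|^2 .$$

The action $a^*$ contributes nothing to the integrals in (4) and (5). Also $\|Z\|_*\le\sqrt\tau S$.

Apply Lemma 4 and (9), summing over the pairs of actions. Equation (4) gives $S\le C\sqrt\tau R^{1+1/\beta}+C\sqrt\tau S$. For small $\tau$, this means

$$S\le C\sqrt\tau\,R^{1+1/\beta}.$$

Equation (5) then gives

$$\|\Pi\|_\infty\le C\sqrt\tau R+CR^{-1-1/\alpha}S^2\le C\sqrt\tau R+C\tau R^{1+2/\beta-1/\alpha}.$$

Since $2/\beta\ge1/\alpha$ and $R\le C$, we conclude that $R\le C\sqrt\tau R$. This is impossible for a small $\tau$ that does not depend on $T_1$. Hence $R=0$.

Finitely many such steps give $Y_0=0$, and Lemma 2 shows that $\mu$ is optimal. ∎

**Remark 7.** If $f_z$ does not depend on the control, then $Z$ disappears from (6), and the proof needs no relation between $\alpha$ and $\beta$. The threshold is thus an effect of the backward equation.

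## 4 Optimality conditions for strict controls

We now study (2). Its strict controls are exactly the relaxed controls for the action set $\{0,1\}$. We assume the following.

**(B)** $c$ and $c'$ are bounded, $c'$ is Lipschitz, and $\liminf_{|x|\to\infty}|c(x)|>0$. The zero set of $c$ is finite and nonempty. Each zero $\xi$ has a real order $m\ge1$, in the sense that $|c'(x)|\asymp|x-\xi|^{m-1}$ near $\xi$.

Let $\alpha$ and $\beta$ be the smallest and largest orders. Near a zero, $c$ is strictly monotone on each side and $|c|\asymp|x-\xi|^m$. For small $\lambda$, the set $\{|c|\le\lambda\}$ therefore lies within distance $C\lambda^{1/\beta}$ of the zeros, and $\int|c'|\mathbf 1_{\{|c|\le\lambda\}}dx\le C\lambda$.

Let $\Gamma_s$ be the heat semigroup. Since $c'$ is bounded, it follows that

$$\Gamma_s\big(|c'|\mathbf 1_{\{|c|\le\lambda\}}\big)\le C\lambda s^{-1/2}\qquad\text{for all }\lambda>0,\ 0<s\le1.\tag{10}$$

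Put $u^*(x)=\mathbf 1_{\{c(x)<0\}}$. Note that $c\,(u-u^*)\ge0$ for every $u\in[0,1]$.

**Lemma 8.** *Let $u$ be a control for (2), and let $\mathbb Q=k_T\mathbb P$. Then $x$ is a $\mathbb Q$-Brownian motion, $J(u)-\min J=Y_0$, and*

$$Y_t=\mathbb E_t^{\mathbb Q}\int_t^Tc(x_s)\big(u_s-u^*(x_s)\big)ds,\qquad
\Pi_t=\mathbb E_t^{\mathbb Q}\int_t^Tc'(x_s)\big(u_s-u^*(x_s)\big)ds.\tag{11}$$

*The $\mathbb Q$-martingale part of $Y$ is $\int Z\,dx$. The control is extremal if and only if, almost everywhere,*

$$u=1\ \text{ where } c<Z-\Pi,\qquad u=0\ \text{ where } c>Z-\Pi.\tag{12}$$

**Proof.** Here $dk=-ku\,dW$ and $dp=-kuc'\,dt+P\,dW$. By Girsanov's theorem and Bayes' formula, $x$ is a $\mathbb Q$-Brownian motion and $\pi_t=\mathbb E_t^{\mathbb Q}\int_t^Tuc'\,ds$. The backward equation reads $dy=-uc\,dt+z\,dx$.

Since $F^a=ac$, we have

$$V=\int_t^T\Gamma_{s-t}(cu^*)\,ds,\qquad V_x=\int_t^T\Gamma_{s-t}(c'u^*)\,ds .$$

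Subtraction gives (11). The function in Definition 1 is $a(c+\Pi-Z)$, which gives (12).

By Zvonkin's theorem [18], the equation $dx=v(t,x)dt+dW$ has a pathwise unique strong solution whenever $v$ is bounded and Borel. The feedback $u^*$ is therefore admissible, and its cost is $V(0,x_0)$. ∎

### 4.1 Construction of non-optimal extremals

Assume that $\beta>2\alpha$. In this subsection $x$ is a Brownian motion and all processes are adapted to its filtration. We return to $W$ in the proof of Theorem 11.

An *arc* on a stochastic interval is a quadruple $(u,Y,Z,\Pi)$, with $u\in[0,1]$ and $Y,\Pi$ continuous, such that:

- $dY=-c\,(u-u^*)\,dt+Z\,dx$;
- $\Pi+\int c'(u-u^*)\,dt$ is a local martingale;
- (12) holds.

The *zero arc* is $(u^*,0,0,0)$. We shall join arcs so as to pass from $Y_0>0$ to $Y_T=\Pi_T=0$.

Fix zeros $\xi_\alpha$ and $\xi_\beta$ of orders $\alpha$ and $\beta$. Choose $\varepsilon\in\{-1,1\}$ such that $\varepsilon c<0$ on one side of $\xi_\beta$. Let $N$ be a compact interval centered at $\xi_\alpha$, on each half of which $c$ is strictly monotone.

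Since $\beta>2\alpha$, there are $\gamma$ and $\theta>1$ such that

$$1+\frac1\beta<\gamma<\theta\gamma<1+\frac1{2\alpha}.\tag{13}$$

For $j\ge j_0$, put

$$\tau_j=j^{-2},\qquad \delta_j=e^{-\theta^j},\qquad \eta_j=\delta_j^\gamma,\qquad r_j=\delta_j/\tau_j,\qquad I_j=[\xi_\alpha-\sqrt{\tau_j},\,\xi_\alpha+\sqrt{\tau_j}].$$

Define $t_{j_0}=6\tau_{j_0}$, $t_{j+1}=t_j+6\tau_j$ and $T_0=\lim t_j$. Then $T_0\to0$ as $j_0\to\infty$, and

$$\delta_j^{\nu}e^{C/\tau_j}\longrightarrow0\qquad\text{for all }\nu,C>0.\tag{14}$$

The constants below do not depend on $j$ or $j_0$. We take $j_0$ large, and in particular $T_0<\min(T,1)$.

The first arc is a feedback. Along it, an adjoint error of size $\delta_j$ produces an excess cost of at least $\eta_j$.

**Lemma 9.** *For every $j\ge j_0$ there is a Borel function $v^j:[0,t_j)\times\mathbb R\to[0,1]$ such that the functions*

$$Y^j(t,\cdot)=\tfrac12\eta_{j+1}\Gamma_{t_j-t}\mathbf 1_{I_j}+\int_t^{t_j}\Gamma_{s-t}\big[c\,(v^j(s,\cdot)-u^*)\big]ds,$$

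$$\Pi^j(t,\cdot)=\varepsilon\delta_j\Gamma_{t_j-t}\mathbf 1_{I_j}+\int_t^{t_j}\Gamma_{s-t}\big[c'(v^j(s,\cdot)-u^*)\big]ds$$

*have the following properties.*

*(i) $(v^j,Y^j,Y^j_x,\Pi^j)(t,x_t)$ is an arc.*

*(ii) $0<Y^j\le C\delta_j$ and $|\Pi^j|\le C\delta_j$.*

*(iii) $Y^j\ge\eta_j$ on $[0,t_j-3\tau_j]\times N$.*

**Proof.** We drop the index $j$ where possible. Put

$$h=\delta^{1/\beta},\qquad \ell(t)=(t_j-t)^{-1/2}\ge1 .$$

By (13), $\eta_{j+1}\le\delta h$. We shall often use $\int_t^{t_j}(s-t)^{-1/2}\ell(s)\,ds\le4$.

*Step 1: existence.* The functions $v$ with values in $[0,1]$ form a convex set that is compact and metrizable for the weak-$*$ topology of $L^\infty$. For such a $v$, define $Y,\Pi$ by the formulas above, and let $w=Y_x-\Pi$. Let $\Phi(v)$ be the set of those $v'$ which equal $1$ almost everywhere on $\{c<w\}$ and $0$ almost everywhere on $\{c>w\}$. It is nonempty and convex.

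The heat kernel and its space derivative are integrable on $(0,1)\times\mathbb R$. Hence weak-$*$ convergence of $v$ implies pointwise convergence of $w$, and so $\Phi$ has a closed graph. A map with these properties on a compact convex subset of a locally convex space has a fixed point [8]. After a change on a null set, the fixed point satisfies (12) everywhere. The Itô–Krylov formula gives (i).

*Step 2: upper bounds.* Let $\omega(t)=\sup_x|w(t,x)|$. By (12), $v$ differs from $u^*$ only where $|c|\le|w|$. From (10) and $\|\partial_x\Gamma_sg\|_\infty\le Cs^{-1/2}\|g\|_\infty$, we obtain

$$\omega(t)\le\delta+C\delta h\,\ell(t)+C\int_t^{t_j}(s-t)^{-1/2}\omega(s)\,ds .$$

The number $K=\sup_t\omega(t)/[\delta(1+h\ell(t))]$ is finite because the sources are bounded. It satisfies $K\le C+CK(\sqrt{T_0}+h)$. Thus, for $j_0$ large,

$$\omega(t)\le C\delta\big(1+h\ell(t)\big).\tag{15}$$

Inserting this in the two formulas gives the upper bounds in (ii). The function $Y$ is positive because its source is nonnegative.

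*Step 3: finer bounds.* Call a time $s$ *early* if $s\le t_j-h^2$, and *late* otherwise.

At an early time, (15) gives $\omega\le C\delta$. Then $v-u^*$ is supported within distance $C_1h$ of the zeros, and

$$\|c\,(v-u^*)\|_{L^2(\mathbb R)}\le C\delta h^{1/2},\qquad \|c'(v-u^*)\|_{L^1(\mathbb R)}\le C\delta .$$

For these times we use

$$\|\partial_x\Gamma_sg\|_\infty\le Cs^{-3/4}\|g\|_{L^2},\qquad
|\Gamma_sg(x)-\Gamma_sg(x')|\le Cs^{-3/4}|x-x'|^{1/2}\|g\|_{L^1}.$$

At a late time, $\omega\le C\delta h\ell$. As in Step 2, the late times contribute at most $C\delta h$ to $|Y_x|$ and to $|\Pi|$. The terminal terms of $Y$ and $\Pi$ have space derivatives bounded by $C\delta h\ell$ and $C\delta\ell$ respectively.

Put $\rho(t)=C_2\delta h^{1/2}\ell(t)$ with $C_2$ large. Then $\omega\le\rho$ at late times, and for every zero $\xi$ and every $t$,

$$|Y_x(t,\cdot)|\le\rho(t),\qquad |\Pi(t,x)-\Pi(t,\xi)|\le\rho(t)\quad\text{if }|x-\xi|\le C_1h.\tag{16}$$

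*Step 4: a lower bound for $\varepsilon\Pi$.* Define the bounded function

$$g=\frac{c'(v-u^*)}{|\Pi|+3\rho}.$$

At an early time, put $\lambda_\xi=|\Pi(t,\xi)|+2\rho(t)$. By (16), we have $|w|\le\lambda_\xi\le|\Pi|+3\rho$ within distance $C_1h$ of $\xi$. Therefore

$$|g|\le\sum_\xi\lambda_\xi^{-1}|c'|\mathbf 1_{\{|c|\le\lambda_\xi\}} .$$

At a late time, $|g|\le\rho^{-1}|c'|\mathbf 1_{\{|c|\le\rho\}}$. In both cases (10) gives $\Gamma_s|g(t,\cdot)|\le Cs^{-1/2}$. In particular,

$$\sup_{t,x}\int_t^{t_j}\Gamma_{s-t}|g(s,\cdot)|(x)\,ds\le C\sqrt{T_0}\le\tfrac12.\tag{17}$$

The source of $\Pi$ equals $(g\operatorname{sgn}\Pi)\,\Pi+3g\rho$. We regard this as a linear equation with potential $g\operatorname{sgn}\Pi$. By (17), its solution is given by a Neumann series, and the term $3g\rho$ contributes at most $C\delta h^{1/2}$. The Feynman–Kac formula for the remaining part gives

$$\varepsilon\Pi(t,x)\ge\delta\,\mathbb E^{t,x}\big[e^{A}\mathbf 1_I(x_{t_j})\big]-C\delta h^{1/2},\qquad A=\int_t^{t_j}(g\operatorname{sgn}\Pi)(s,x_s)\,ds .$$

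The Markov property and (17) give $\mathbb E|A|^i\le i!\,2^{-i}$ for all $i$, so $\mathbb Ee^{|A|}\le2$ (Khasminskii's lemma). By the Cauchy–Schwarz inequality,

$$\varepsilon\Pi(t,x)\ge\tfrac12\delta\big(\Gamma_{t_j-t}\mathbf 1_I(x)\big)^2-C\delta h^{1/2}.$$

*Step 5: proof of (iii).* Let $t_j-2\tau\le t\le t_j-\tau$ and $|x-\xi_\beta|\le1$. Then $\Gamma_{t_j-t}\mathbf 1_I(x)\ge e^{-C/\tau}$. Step 4, (16) and (14) give

$$-\varepsilon w(t,x)\ge\lambda:=\delta e^{-C/\tau}.$$

By (12), $v=1-u^*$ at those of these points where $0<-\varepsilon c<\lambda$. By the choice of $\varepsilon$, the integral of $|c|$ over this set of $x$ is at least $C^{-1}\lambda^{1+1/\beta}$. The Gaussian lower bound for the heat kernel now yields

$$Y\ge\delta^{1+1/\beta}e^{-C/\tau}\qquad\text{on }[0,t_j-3\tau]\times N .$$

By (13) and (14), this is at least $\delta^\gamma=\eta_j$. ∎

As $t\uparrow t_j$, the pair $(Y^j,\Pi^j)(t,x_t)$ tends almost surely to $\mathbf 1_{I_j}(x_{t_j})\,(\tfrac12\eta_{j+1},\varepsilon\delta_j)$. The second arc starts from this value. It depends on the past of $x$, and it produces the adjoint error $\delta_j$ from the much smaller excess cost $\eta_{j+1}$.

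**Lemma 10.** *Let $x_{t_j}=\bar x\in I_j$. There is an arc on an interval $[t_j,\zeta]$, depending measurably on $\bar x$, such that:*

*(i) $\zeta<t_j+3\tau_j$, $|Y|\le r_j$ and $|\Pi|\le r_j$;*

*(ii) $(Y_{t_j},\Pi_{t_j})=(\tfrac12\eta_{j+1},\varepsilon\delta_j)$;*

*(iii) $(Y_\zeta,\Pi_\zeta)$ equals either $(0,0)$ or $(Y^{j+1},\Pi^{j+1})(\zeta,x_\zeta)$.*

**Proof.** Write $r=r_j$, $\tau=\tau_j$ and $\eta=\eta_{j+1}$. Put

$$D=\{x\in N:\ \varepsilon(x-\xi_\alpha)>0,\ |c(x)|\le r\},\qquad
\vartheta=\inf\{t\ge t_j:x_t\notin N\}\wedge(t_j+2\tau).$$

On $D$ we have $c'(1-2u^*)=\varepsilon|c'|$. Moreover $\int_D|c'|\,dx=r$, and $D\subset I_j$ for $j_0$ large.

*Step 1: a family of arcs.* Fix a parameter $q\in[-\infty,\infty]$. Set $u_t=1-u^*(x_t)$ when

$$t_j+\tau\le t<\vartheta,\qquad x_t\in D,\qquad x_{t_j+\tau}\le q,$$

and set $u_t=u^*(x_t)$ otherwise. Let $Z_t=(2u_t-1)G_t$, where

$$G_t=\begin{cases}2r\,\mathbf 1_{\{|c(x_t)|\le r\}},& t<\vartheta,\\ (t_j+3\tau-t)^{-1/2},& t\ge\vartheta.\end{cases}$$

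Define $Y$ forward in time by

$$dY=-c\,(u-u^*)\,dt+Z\,dx,\qquad Y_{t_j}=\eta/2 .$$

Since $t_j+3\tau_j\le t_{j+1}-3\tau_{j+1}$, Lemma 9 gives $Y^{j+1}\ge\eta$ on $[t_j,t_j+3\tau]\times N$. Let $\zeta$ be the first time at which $Y_t=0$ or $Y_t=Y^{j+1}(t,x_t)$. These two cases exclude each other, because $Y^{j+1}>0$. The drift and the barriers are bounded, while $\int G^2dt$ diverges at $t_j+3\tau$. Hence $\zeta<t_j+3\tau$ almost surely.

For $t\le\zeta$, define

$$\Pi_t=\mathbb E_t\Big[\int_t^\zeta c'(u-u^*)\,ds+\mathbf 1_{\{Y_\zeta>0\}}\Pi^{j+1}(\zeta,x_\zeta)\Big].$$

By (10) and Lemma 9(ii),

$$|\Pi_t|\le Cr\sqrt\tau+C\delta_{j+1}\le r,\qquad 0\le Y_t\le C\delta_{j+1}\le r .$$

This proves (i) and (iii).

Since $u\in\{0,1\}$, condition (12) amounts to $(2u-1)(Z-\Pi-c)\ge0$. There are two cases.

- If $u=u^*$, the left side is at least $G+|c|-r$. This is nonnegative, because $G\ge2r$ wherever $|c|\le r$.
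- If $u\ne u^*$, then $|c|\le r$ and $G=2r$. The left side is at least $G-|c|-r\ge0$.

We therefore have an arc for every $q$.

*Step 2: choice of $q$.* It remains to arrange that $\Psi(\bar x,q):=\varepsilon\Pi_{t_j}$ equals $\delta_j$.

For $q=-\infty$ we have $u=u^*$, so $\Psi\le C\delta_{j+1}<\delta_j$.

Now take $q=+\infty$. To reach a barrier before $\vartheta$, the process $Y$ must move by at least $\eta/2$. The set $N\cap\{|c|\le r\}$ has length at most $Cr^{1/\alpha}$, so

$$\mathbb E\int_{t_j}^\vartheta Z^2dt\le Cr^{2+1/\alpha},\qquad \mathbb E\int_{t_j}^\vartheta c\,(u-u^*)\,dt\le Cr^{1+1/\alpha}.$$

By the inequalities of Doob and Markov, the probability of $\{\zeta<\vartheta\}$ is at most

$$Cr^{2+1/\alpha}\eta^{-2}+Cr^{1+1/\alpha}\eta^{-1}.$$

This tends to zero as $j\to\infty$, because $\eta=\delta_j^{\theta\gamma}$ and $\theta\gamma<1+1/(2\alpha)$. The probability of $\{\vartheta<t_j+2\tau\}$ also tends to zero. Both limits are uniform in $\bar x\in I_j$.

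Since $\bar x\in I_j$ and $D\subset I_j$,

$$\mathbb E\int_{t_j+\tau}^{t_j+2\tau}(|c'|\mathbf 1_D)(x_t)\,dt\ge C^{-1}r\sqrt\tau .$$

By (10) and the strong Markov property, stopping this integral at $\zeta\wedge\vartheta$ removes at most $Cr\sqrt\tau$ times the probability of $\{\zeta\wedge\vartheta<t_j+2\tau\}$. For $j_0$ large, it follows that

$$\Psi(\bar x,+\infty)\ge C^{-1}r\sqrt\tau-C\delta_{j+1}>r\tau=\delta_j .$$

The triple $(u,Y,\zeta)$ with parameter $q$ coincides with the one for $+\infty$ on $\{x_{t_j+\tau}\le q\}$, and with the one for $-\infty$ elsewhere. The law of $x_{t_j+\tau}$ has no atoms, so $\Psi$ is continuous in $q\in[-\infty,\infty]$. It is also Borel in $\bar x$. The smallest solution $q(\bar x)$ of $\Psi(\bar x,q)=\delta_j$ therefore exists and is Borel. This gives (ii). ∎

### 4.2 The exact criterion for sufficiency

**Theorem 11** (Sufficiency and its failure for strict controls). *Consider (2) under assumption (B), with any $T>0$ and any $x_0\in\mathbb R$.*

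*(i) If $\beta\le2\alpha$, every extremal is optimal.*

*(ii) If $\beta>2\alpha$, there is $\Delta>0$ such that every number in $[\min J,\ \min J+\Delta)$ is the cost of an extremal with values in $[0,1]$, adapted to the filtration of $W$.*

**Proof.** (i) Regard (2) as the relaxed problem on $\{0,1\}$. Its switching functions are $\pm c$, and (B) implies (8) and (9). Theorem 6 applies.

(ii) The value $\min J$ is attained by the zero arc. Put $\Delta=Y^{j_0}(0,x_0)>0$ and fix $\bar y\in(0,\Delta)$.

*The initial arc.* Start with

$$Y_0=\bar y,\qquad u=u^*,\qquad Z_t=(2u_t-1)(\tau_{j_0}-t)^{-1/2}.$$

Stop when $Y_t$ reaches $0$ or $Y^{j_0}(t,x_t)$, which happens before $\tau_{j_0}$. Let $\Pi$ be the martingale whose final value is $0$ in the first case and $\Pi^{j_0}(t,x_t)$ in the second. Since $|\Pi|\le1\le|Z|$, the verification in Lemma 10 shows that this is an arc.

*Joining the arcs.* We continue by the following rules.

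1. If an arc ends at $(0,0)$, follow the zero arc until $T$.
2. If it ends at $(Y^j,\Pi^j)(t,x_t)$ with $t<t_j$, follow the arc of Lemma 9 until $t_j$. If $x_{t_j}\notin I_j$, that arc ends at $(0,0)$.
3. If $x_{t_j}\in I_j$, continue with the arc of Lemma 10. It ends either at $(0,0)$ or at $(Y^{j+1},\Pi^{j+1})(\zeta,x_\zeta)$.

Only finitely many arcs are used before any time $t<T_0$, and $(Y,\Pi)$ is continuous at each junction. By the bounds in Lemmas 9 and 10, $(Y_t,\Pi_t)\to(0,0)$ as $t\uparrow T_0$. We use the zero arc on $[T_0,T]$.

The processes $Y+\int c(u-u^*)dt$ and $\Pi+\int c'(u-u^*)dt$ are bounded local martingales on $[0,T_0)$, continuous at $T_0$ and constant afterwards. They are therefore martingales on $[0,T]$. We have obtained a nonanticipative functional $u_t(x)$ for which (11) and (12) hold under Wiener measure, with $Y_0=\bar y$.

*Adaptedness to $W$.* The equation

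$$dx_t=u_t(x)\,dt+dW_t\tag{18}$$

has a weak solution by Girsanov's theorem, and the law of any solution is equivalent to Wiener measure.

By construction, there is an increasing sequence of stopping times of $x$, which can accumulate only at $T_0$, with the following property. Between two consecutive times, $u$ is one of countably many bounded Borel feedbacks, and the choice is known at the earlier time. These feedbacks are $u^*$, the $v^j$, and the modifications of $u^*$ on the sets $D$.

By Zvonkin's pathwise uniqueness, two solutions that agree up to one of these times agree up to the next. By continuity they agree up to $T_0$, and then up to $T$. The Yamada–Watanabe theorem shows that (18) has a strong solution.

Thus $u$ is an admissible control, and $x$ and $W$ generate the same filtration. Under $\mathbb Q=k_T\mathbb P$ the process $x$ is a Brownian motion, so the processes we have constructed are those of Lemma 8. Hence $u$ is extremal and $J(u)=\min J+\bar y$. ∎

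In particular, with $\alpha=1$, Theorem 6 holds for $\beta=2$ and is false for every real $\beta>2$. It suffices to take a function $c$ with one simple zero and one zero of order $\beta$.

**Remark 12.** Convexity in the state does not help. Take $c(x)=x^3(x-1)/(1+x^2)^2$ and replace the generator of (2) by

$$f=a\big(c(x)-z\big)+K\sqrt{1+x^2}.$$

Since $|c''|\le C(1+x^2)^{-3/2}$, this function is convex in $(x,y,z)$ for every $a\in[0,1]$ when $K$ is large. As $k_t>0$, so is the Hamiltonian along every trajectory.

Let $\chi(t,\cdot)=K\int_t^T\Gamma_{s-t}\sqrt{1+(\cdot)^2}\,ds$. The new term adds $\chi(t,x_t)$ to $y_t$, and it adds $\chi_x(t,x_t)$ to both $z_t$ and $\pi_t$. It therefore changes neither the extremals nor the differences between costs. The coefficients have bounded derivatives and linear growth, and $y_T=0$. Thus the sufficiency statement of [3, Theorem 12], with convexity understood along the adjoint processes, fails even for autonomous real-analytic data and $\sigma=1$.

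**Remark 13.** The extremals of Theorem 11(ii) are strict for $U=[0,1]$ and relaxed for $U=\{0,1\}$. We have not shown that the feedbacks of Lemma 9 can be chosen with values in $\{0,1\}$.
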